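# A short derivation of the bias curves of k-step M-estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rousseeuw and Croux (1994) found recursions for the worst-case bias of k-step M-estimators of location and scale, started from the median and the median deviation. They assume a symmetric model, a bounded monotone score, a monotone update at the model, and less than 50% contamination. We give a simpler proof under the same assumptions. The upper bound, substituted into the sum or product of the $k$ steps, shows its own sharpness. This removes the second induction of the original proof and all of its continuity arguments.

## 1 Introduction

The bias curve of an estimator records the largest error that a given fraction of contamination can cause. For an M-estimator with a monotone score it is found by placing the contamination at an extreme point in the estimating equation; see Huber (1964) for location and Martin and Zamar (1989) for scale.

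In practice one often takes only $k$ steps towards the M-estimator, starting from a very robust estimate. Some robustness properties of the start then carry over (see, e.g., Croux, Dehon and Yadine 2010, Jurečková 2012), but its bias curve need not. Rousseeuw and Croux (1994, Propositions 1 and 3) determined the bias curves for every $k$, and found that a few steps can increase the bias considerably in the scale model.

Their proof, the only earlier one known to us, has two parts. A first induction bounds the estimator over all contaminations. A second induction shows that the upper bound is sharp. It sends an outlier to infinity and carries this limit through each step of the iteration. Since the previous iterate moves with the outlier, this uses the continuity of the expected score in the parameter.

In this note we keep the first part and show that it makes the second unnecessary. The correction made in a step is a *decreasing* function of the current estimate. Upper bounds on the earlier iterates therefore give lower bounds on all the corrections, and hence on the final estimate. These lower bounds involve the score only at fixed parameter values, and they approach the upper bound as the outlier recedes.

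Sections 2 and 3 state the results for location and scale. Section 4 compares the two arguments, and the Appendix contains complete proofs.

## 2 Estimation of location

Throughout, $F$ is symmetric about zero and $0\le\varepsilon<1/2$. The words increasing and decreasing are meant in the weak sense. Put

$$\mathcal F_\varepsilon=\{(1-\varepsilon)F+\varepsilon H:\ H\text{ any distribution}\},\qquad G_x=(1-\varepsilon)F+\varepsilon\Delta_x,$$

where $\Delta_x$ is the point mass at $x$. Fix a number $x_0$ such that

$$(1-\varepsilon)P_F(|X|\le x_0)>1/2. \tag{2.1}$$

The assumption on the score function is:

**(P)** $\psi$ is odd, bounded and increasing.

Let $T^0$ be the median, with the midpoint convention when it is not unique. The k-step M-estimator is

$$T^k(G)=T^{k-1}(G)+\frac{E_G[\psi(X-T^{k-1}(G))]}{a}. \tag{2.2}$$

Rousseeuw and Croux take $a=E_F[\psi']$. We use only that $0<a<\infty$. The bias curve is

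$$B_k=B(\varepsilon;T^k,F)=\sup_{G\in\mathcal F_\varepsilon}|T^k(G)|.$$

For continuous and strictly increasing $F$, it starts from $B_0=F^{-1}\big(1/(2(1-\varepsilon))\big)$.

**Proposition 1** (Rousseeuw and Croux 1994, Proposition 1). *Suppose that (P) holds and that $t\mapsto t+E_F[\psi(X-t)]/a$ is increasing. Then for all $k\ge1$ and $0\le\varepsilon<1/2$,*

$$B_k=B_{k-1}+\frac{(1-\varepsilon)E_F[\psi(X-B_{k-1})]+\varepsilon\psi(\infty)}{a}. \tag{2.3}$$

The proof also shows how close an outlier at a finite point $x>x_0$ comes to the worst case:

$$0\le B_k-T^k(G_x)\le\frac{\varepsilon}{a}\sum_{j=0}^{k-1}\{\psi(\infty)-\psi(x-B_j)\}. \tag{2.4}$$

The standard example is Huber's $\psi(x)=\min(c,\max(x,-c))$ with $F=\Phi$ and $a=\Phi(c)-\Phi(-c)$. The map in Proposition 1 then has derivative $1-(\Phi(t+c)-\Phi(t-c))/a\ge0$. By (2.4), the supremum is attained at every $x>x_0$ with $x\ge c+\max_{j<k}B_j$.

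## 3 Estimation of scale

For scale the assumption is:

**(R)** $\rho$ is even, bounded and increasing on $[0,\infty)$, with $\rho(0)=0$.

Put $\beta=E_F[\rho(X)]$. The median deviation and the k-step M-estimator are

$$S^0(G)=\frac{\operatorname{med}_G|X|}{F^{-1}(3/4)},\qquad S^k(G)^2=\frac{S^{k-1}(G)^2}{\beta}\,E_G\Big[\rho\Big(\frac{X}{S^{k-1}(G)}\Big)\Big]. \tag{3.1}$$

These definitions presuppose $\beta>0$ and $F^{-1}(3/4)>0$. We read $s^2E_G[\rho(X/s)]$ as zero at $s=0$, which matters only if $F$ has an atom at the origin. The explosion and implosion bias curves are

$$B_k^+=\sup_{G\in\mathcal F_\varepsilon}S^k(G),\qquad B_k^-=\inf_{G\in\mathcal F_\varepsilon}S^k(G).$$

For continuous and strictly increasing $F$, their initial values are (Martin and Zamar 1989)

$$B_0^+=F^{-1}\Big(\frac{3-2\varepsilon}{4(1-\varepsilon)}\Big)\Big/F^{-1}(3/4),\qquad B_0^-=F^{-1}\Big(\frac{3-4\varepsilon}{4(1-\varepsilon)}\Big)\Big/F^{-1}(3/4).$$

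**Proposition 2** (Rousseeuw and Croux 1994, Proposition 3). *Suppose that (R) holds and that $s\mapsto s^2E_F[\rho(X/s)]$ is increasing on $[0,\infty)$. Then for all $k\ge1$ and $0\le\varepsilon<1/2$,*

$$\beta\,(B_k^+)^2=(B_{k-1}^+)^2\big\{(1-\varepsilon)E_F[\rho(X/B_{k-1}^+)]+\varepsilon\rho(\infty)\big\}, \tag{3.2}$$

$$\beta\,(B_k^-)^2=(B_{k-1}^-)^2\,(1-\varepsilon)E_F[\rho(X/B_{k-1}^-)]. \tag{3.3}$$

Here the proof gives $B_k^-=S^k(G_0)$ and, for $x>x_0$,

$$\prod_{j=0}^{k-1}\frac{\rho(x/B_j^+)}{\rho(\infty)}\ \le\ \Big(\frac{S^k(G_x)}{B_k^+}\Big)^2\ \le\ 1. \tag{3.4}$$

Huber's $\rho(x)=\min(x^2,c^2)$ satisfies the hypothesis, since $s^2\rho(x/s)=\min(x^2,c^2s^2)$. By (3.4), its explosion bias is attained at every $x>x_0$ with $x\ge c\max_{j<k}B_j^+$.

## 4 Concluding remarks

The recursions, the use of the contaminations $G_x$ and $G_0$, and the comparison that opens each proof below are taken from Rousseeuw and Croux (1994). Their influence function formula is a separate result, which is neither used nor reconsidered here.

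The contribution of this note is the proof of sharpness, which now consists of the single chain (5.1) for location and (5.3) for scale. We never have to show that an iterate converges or that an expectation is continuous, and no limit is taken under an integral. The only limits are those defining $\psi(\infty)$ and $\rho(\infty)$. The same two chains are the explicit bounds (2.4) and (3.4), so these need no further work.

The argument was suggested by the known link between order preservation and nonexpansiveness (Crandall and Tartar 1980; Akian, Gaubert, Lemmens and Nussbaum 2006). In one dimension, an increasing update with a decreasing correction cannot amplify an error. No result from that theory is needed below.

## 5 Appendix: proofs

We first recall the standard fact about the initial estimators on which both the original proof and this one rest.

**(M)** *For every $x>x_0$, the distribution $G_x$ maximizes both $T^0$ and $S^0$ over $\mathcal F_\varepsilon$. The distribution $G_0$ minimizes $S^0$.*

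To verify this, let $Y$ be $X$ or $|X|$, and put

$$K(t)=P_G(Y\le t)=(1-\varepsilon)P_F(Y\le t)+\varepsilon P_H(Y\le t).$$

The median of $Y$ is the midpoint of $\inf\{t:K(t)\ge1/2\}$ and $\inf\{t:K(t)>1/2\}$. By (2.1) it depends only on the values of $K$ on $(-\infty,x_0]$, and it decreases when these increase. They are all smallest when $H=\Delta_x$ with $x>x_0$. For $Y=|X|$ they are all largest when $H=\Delta_0$.

**Proof of Proposition 1.** For $G\in\mathcal F_\varepsilon$, the correction $D_G(t)=E_G[\psi(X-t)]/a$ is decreasing in $t$, and

$$D_G(t)\le D(t):=(1-\varepsilon)D_F(t)+\varepsilon\psi(\infty)/a.$$

Put $b_0=\max_{\mathcal F_\varepsilon}T^0$ and $b_{j+1}=b_j+D(b_j)$. The map

$$t+D(t)=(1-\varepsilon)\big(t+D_F(t)\big)+\varepsilon\big(t+\psi(\infty)/a\big)$$

is increasing, so $t\le b_j$ implies $t+D_G(t)\le b_{j+1}$. Hence $T^j(G)\le b_j$ for all $j$ and all $G\in\mathcal F_\varepsilon$.

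Now take $G=G_x$ with $x>x_0$, so that $T^0(G)=b_0$ by (M). Since $D_G$ is decreasing,

$$
\begin{aligned}
b_k\ \ge\ T^k(G)&=b_0+\sum_{j<k}D_G\big(T^j(G)\big)\\
&\ge b_0+\sum_{j<k}D_G(b_j)\ =\ b_k-\frac{\varepsilon}{a}\sum_{j<k}\{\psi(\infty)-\psi(x-b_j)\}.
\end{aligned}\tag{5.1}
$$

The $b_j$ do not depend on $x$, so letting $x\to\infty$ gives $\sup_{\mathcal F_\varepsilon}T^k=b_k$. Reflection in the origin preserves $\mathcal F_\varepsilon$ and changes the sign of $T^k$. Therefore $B_k=b_k$, which is (2.3). ∎

**Proof of Proposition 2.** For $G\in\mathcal F_\varepsilon$, the correction factor $R_G(s)=E_G[\rho(X/s)]/\beta$ is decreasing in $s>0$. With $r=(1-\varepsilon)R_F$ and $m=\varepsilon\rho(\infty)/\beta$ we have

$$R_{G_0}=r\le R_G\le r+m.$$

By hypothesis $s^2r(s)$ is increasing. As $r$ is decreasing and $r(1)=1-\varepsilon$, it follows that $r>0$, so positive iterates stay positive.

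Put $\ell_j=S^j(G_0)$. Let $u_0=B_0^+\ge S^0(F)>0$ and $u_{j+1}=u_j\sqrt{r(u_j)+m}$. If $\ell_j\le s\le u_j$, then

$$\ell_{j+1}^2\le s^2r(s)\le s^2R_G(s)\le s^2\big(r(s)+m\big)\le u_{j+1}^2. \tag{5.2}$$

Starting from (M), this gives $\ell_j\le S^j(G)\le u_j$ for all $j$ and all $G\in\mathcal F_\varepsilon$. In particular $B_k^-=S^k(G_0)$, so (3.3) is just the definition (3.1) at $G_0$.

Now take $G=G_x$ with $x>x_0$, so that $S^0(G)=u_0$ by (M). Since $R_G$ is decreasing,

$$
\begin{aligned}
u_k^2\ \ge\ S^k(G)^2&=u_0^2\prod_{j<k}R_G\big(S^j(G)\big)\\
&\ge u_0^2\prod_{j<k}R_G(u_j)\ \ge\ u_k^2\prod_{j<k}\frac{\rho(x/u_j)}{\rho(\infty)}.
\end{aligned}\tag{5.3}
$$

The last step holds because $R_G(u_j)=r(u_j)+\lambda_jm\ge\lambda_j\big(r(u_j)+m\big)$, where $\lambda_j=\rho(x/u_j)/\rho(\infty)\le1$. The $u_j$ do not depend on $x$, so letting $x\to\infty$ gives $B_k^+=u_k$, which is (3.2). ∎
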